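# Asymptotic analysis of the exponential penalty trajectory in non-commutative optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty function $f_r(x)=c(x)+r\sum_i\langle v_i,\exp[(A_i(x)-b_i)/r]\,v_i\rangle$. Here $x$ ranges over the Hermitian elements of the Lie algebra of a connected complex reductive group, and $A_i$, $c$ are the differentials of rational representations and of a character. For a torus this is the exponential penalty of a linear program. In general, minimizing it is the Kempf–Ness problem, which contains operator and tensor scaling. We prove that the minimizer, as a function of stable data, extends real analytically to Kirwan's partial desingularization of the data space. For stable data and a feasible limit program we deduce that $x(r)=x^*+rd^*+\eta(r)$, where $\eta$ and all its derivatives decay exponentially as $r\downarrow0$, and we characterize $x^*$ and $d^*$ variationally. The dual trajectory converges exponentially fast. We also bound the total acceleration of the trajectory, uniformly over stable data of bounded norm.

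*AMS Subject Classification*: 90C31, 90C25, 14L24, 53D20

*Keywords*: Exponential penalty; Optimal trajectory; Centroid; Operator scaling; Kirwan desingularization

## 1. Introduction

Cominetti and San Martín [6] proved that the minimizer of $c'x+r\sum\exp[(A_ix-b_i)/r]$ moves along a straight line as $r\downarrow 0$, up to an exponentially small error. The line ends at the *centroid* of the optimal face, a lexicographic center of the kind known in game theory [19]. Their analysis has been carried over to other penalties [1] and made quantitative [24]. It rests on a fixed finite list of slacks, which can be treated in order of magnitude.

Sums of exponentials are the commutative case of a much larger family of problems, the minimization of a norm over an orbit of a reductive group [5, 15]. This family contains operator scaling [9], tensor scaling and the computation of Brascamp–Lieb constants. The optimal value is known to be continuous in important cases [2, 9]. The minimizer is analytic in the data as long as these are *stable*, but it may oscillate or escape to infinity when they degenerate, as they do when a penalty parameter tends to zero. No fixed list of slacks is available here, because the relevant eigenspaces move with the unknown. In this paper we describe the minimizer under all such degenerations.

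Let $G$ be a connected complex reductive group, and let $\mathfrak p$ be the space of Hermitian elements of its Lie algebra. Let $A_1,\dots,A_m$ be the differentials of rational representations $V_1,\dots,V_m$, and let $c$ be the differential of a character. Given $v_i\in V_i$ and $b\in\mathbb R^m$, consider

$$(\mathrm P_r)\qquad \min_{x\in\mathfrak p}\ f_r(x):=c(x)+r\sum_i\big\langle v_i,\exp[(A_i(x)-b_i)/r]\,v_i\big\rangle .$$

Let $a_i(x)$ be the largest eigenvalue of $A_i(x)$ whose eigenspace is not orthogonal to $v_i$. The limit program and its dual are

$$(\mathrm P)\qquad \min_{x\in\mathfrak p}\{c(x): a_i(x)\leqslant b_i,\ i=1,\dots,m\},$$

$$(\mathrm D)\qquad \min_{\lambda\geqslant0}\Big\{b'\lambda:\ c(x)+\sum_i\lambda_ia_i(x)\geqslant0\ \text{ for all }x\in\mathfrak p\Big\}.$$

For a torus and one-dimensional $V_i$, these are the usual dual linear programs with integer $A$ and $c$. In general the $a_i$ are neither convex nor continuous on $\mathfrak p$.

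For example, in operator scaling the $v_i$ are $n\times n$ matrices, the unknown is a pair of Hermitian matrices of equal trace, and

$$f_r(x,y)=-\operatorname{tr}x-\operatorname{tr}y+r\sum_ie^{-b_i/r}\operatorname{tr}\big(v_i^*e^{x/r}v_ie^{y/r}\big).$$

Problem (P) then maximizes $\operatorname{tr}x+\operatorname{tr}y$ subject to $\alpha+\beta\leqslant b_i$ whenever $xp=\alpha p$, $yq=\beta q$ and $p^*v_iq\neq0$. Up to signs, this is the dual of the weighted non-commutative Edmonds problem, which generalizes weighted bipartite matching and linear matroid intersection [12].

Our main result (Theorem 3.3) concerns the solution map $v\mapsto X(v)$, in terms of which $\exp(x(r)/r)=X\big((e^{-b_i/2r}v_i)_i\big)$. Assume that stable data exist. Kirwan [17] constructed a canonical sequence of blow-ups that removes all stabilizers of positive dimension. Her construction is algebraic and does not involve the norm. We prove that *$X$ extends real analytically to the resulting variety*. This variety contains a limit point of every sequence of normalized stable data whose invariants are bounded.

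For stable $v$ and feasible (P), we deduce (Theorem 5.4) that

$$x(r)=x^*+rd^*+\eta(r),\qquad \lambda(r)=\lambda^*+\nu(r),$$

where $x^*$ solves (P), $\lambda^*$ solves (D), $d^*$ commutes with $x^*$, and the errors are exponentially small. The point $x^*$ is selected by a lexicographic rule. This rule involves the minors of the infinitesimal action of $G$, and an example shows that the obvious rule based on slacks is wrong. The matrix $d^*$ is determined by a nested sequence of norm minimization problems.

We also obtain two estimates that do not deteriorate as the data approach instability. The point $x(r)$ is Lipschitz in $b$, with an explicit constant independent of $r$ and of the stable vector $v$. Moreover, if $\|v\|\leqslant1$ and (P) is feasible, the curve $t\mapsto\exp(t\,x(1/t))$ has total covariant acceleration at most $C\|b\|_\infty$, with $C$ independent of $v$ and $b$. We give no explicit value for $C$ or for the exponential rates, and we claim no complexity bound.

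The closest geometric result is that of Meinrenken and Sjamaar [20], who desingularize the zero set of a moment map by symplectic blow-ups. Their charts need not be holomorphic, whereas $X$ measures position along complex orbits. The gradient flow for a *fixed* vector that is not stable is studied in [11, 13, 14, 18], and the idea that iterated blow-ups govern its asymptotics appears in [14]. Minimal loci over non-archimedean fields are studied in [10]. Our local arguments use holomorphic slices, as in [22]. The additional observation is that, after discarding terms which are constant on orbits, the objective on a slice is divisible by the squared modulus of the equation of the exceptional divisor. The quotient is again an objective of the same kind.

Section 2 introduces the trajectories and Section 3 proves the extension theorem. Section 4 gives the asymptotic expansions, whose terms are identified in Section 5. Section 6 treats higher derivatives, and Section 7 contains the uniform estimates. The facts we need from invariant theory are stated where they are first used.

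## 2. The primal and dual trajectories

We take $G$ to be a connected algebraic group of complex matrices, closed under adjoints. Let $K$ be its subgroup of unitary matrices. The Lie algebra of $G$ is $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p=i\mathfrak k$. We equip $P:=\exp\mathfrak p=\{g^*g:g\in G\}$ with the distance

$$\operatorname{dist}(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|,$$

where $\|\cdot\|$ is the Frobenius norm. The maps $X\mapsto g^*Xg$ are isometries, the geodesics are the curves $g^*e^{\tau\xi}g$ with $\xi\in\mathfrak p$, and [4, Chapter 6]

$$\|x-x'\|\leqslant\operatorname{dist}(e^x,e^{x'}).\tag{1}$$

Let $V$ be the orthogonal sum of the $V_i$, with a $K$-invariant inner product. Put $A=\bigoplus A_i$ and $B=\bigoplus b_i\mathrm{Id}$, and let $\chi$ be the character with differential $c$. For $v\in V$ define $F_v:P\to\mathbb R$ by

$$F_v(g^*g):=\ln|\chi(g)|^2+\|gv\|^2 .$$

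With $u=gv$ we have

$$F_v(g^*e^{\tau\xi}g)=\ln|\chi(g)|^2+\tau c(\xi)+\langle u,e^{\tau A(\xi)}u\rangle.$$

This is convex in $\tau$, and strictly so unless $A(\xi)u=0$. Hence $g^*g$ is a minimizer if and only if

$$c(\xi)+\langle u,A(\xi)u\rangle=0\quad\text{for all }\xi\in\mathfrak p.\tag{2}$$

In that case the minimizers are the points $g^*e^\xi g$ with $\xi\in\mathfrak p$ and $A(\xi)u=0$.

**Definition 1.** A vector $v$ is *stable* if $F_v$ has a unique minimizer, which we denote by $X(v)$. We write $V^s$ for the set of stable vectors and put $M:=\{v\in V^s:X(v)=I\}$.

Equivalently, $v$ is stable if no $x\ne0$ satisfies $c(x)\leqslant0$ and $a_i(x)\leqslant0$ for all $i$. For a feasible linear program this says that the optimal set is nonempty and bounded, which is the hypothesis of [6]. We always assume $V^s\neq\emptyset$. From the definition,

$$X(v)=g^*X(gv)\,g .\tag{3}$$

A *semi-invariant* of order $\ell\geqslant1$ is a polynomial with $f(gv)=\chi(g)^{-\ell}f(v)$. Let $Y_0$ be the set of vectors at which some semi-invariant is nonzero. We use the following results of Kempf–Ness [15] and King [16].

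- $Y_0$ has a good quotient, projective over $\operatorname{Spec}\mathbb C[V]^G$. As for any good quotient, each fibre contains exactly one closed orbit, which lies in the closure of the other orbits of that fibre.
- $F_v$ attains its minimum if and only if $v\in Y_0$ and $Gv$ is closed in $Y_0$. The vector is stable if and only if, in addition, its stabilizer is finite. The set $V^s$ is Zariski open.
- In particular, in any representation of a reductive group, a nonzero vector that is critical for the norm on its orbit has a closed orbit. Some homogeneous invariant of positive degree is then nonzero at it.

The torus $T=(\mathbb C^*)^m$ acts by scalars on the $V_i$. It commutes with $G$, so it preserves $Y_0$ and $V^s$. When discussing trajectories we assume

(H) $v$ is stable, every $v_i$ is nonzero, and (P) is feasible.

We write $t=1/r$ and

$$v(t):=e^{-tB/2}v,\qquad v_x(t):=e^{tx/2}v(t)=e^{-t(B-A(x))/2}v .$$

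Thus $x$ is feasible for (P) exactly when $v_x(t)$ converges in $V$ as $t\to\infty$.

**Proposition 2.1.** *Under* (H), *problem* $(\mathrm P_r)$ *has the unique solution* $x(r)=r\log X(v(1/r))$. *The vector* $\lambda(r)$ *with components*

$$\lambda_i(r):=\big\langle v_i,\exp[(A_i(x(r))-b_i)/r]\,v_i\big\rangle$$

*is feasible for* (D).

**Proof.** The first claim follows from $f_r(x)=rF_{v(t)}(e^{tx})$. Next, the function

$$X\mapsto\ln\chi(X)+\sum_i\lambda_i(r)\ln\langle v_i,Xv_i\rangle$$

is convex along geodesics, and at $X(v(t))$ it has the same differential as $F_{v(t)}$, namely zero. It is therefore bounded below. Evaluating it at $e^{\tau x}$, dividing by $\tau$ and letting $\tau\to\infty$ gives $c(x)+\sum\lambda_i(r)a_i(x)\geqslant0$. □

**Lemma 2.2.** *A subset of $M$ on which each $G$-invariant polynomial is bounded is bounded.*

**Proof.** Otherwise there are $u_n$ in the subset with $\|u_n\|\to\infty$ and $u_n/\|u_n\|\to w$. Dividing (2) by $\|u_n\|^2$ shows that $w$ is critical for the norm on its orbit. But every homogeneous invariant of positive degree vanishes at $w$, a contradiction. □

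## 3. Analytic extension of the solution map

We recall Kirwan's construction [17], in the form given in [8, 21]. Suppose that a smooth $G$-variety $Y_j$ with a good quotient has been constructed, and that some stabilizer has positive dimension. The set $Z_j$ of points whose stabilizer has maximal dimension is a smooth closed subvariety. Let $\hat Y_j$ be the blow-up of $Y_j$ along $Z_j$, and let $\theta$ denote a local equation of the exceptional divisor. The next variety $Y_{j+1}$ is an open subset of $\hat Y_j$ with the following properties.

(K1) A point belongs to $Y_{j+1}$ if and only if $f/\theta^\ell$ is nonzero there, for some $\ell\geqslant1$ and some invariant regular function $f$ vanishing to order at least $\ell$ along $Z_j$. Here $f$ is defined over an open subset of the quotient of $Y_j$.

(K2) $Y_{j+1}$ contains every point of $Y_j\setminus Z_j$ whose orbit is closed in $Y_j$. Its fibre over $y\in Z_j$ is the set of $G_y$-semistable points of $\mathbb P(N_y)$, where $N_y$ is the normal space to $Z_j$ and $G_y$ is the stabilizer.

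(K3) $Y_{j+1}$ has a good quotient, projective over that of $Y_j$, and the maximal dimension of its stabilizers is smaller.

The process ends with a smooth variety $\tilde Y=Y_J$ in which all stabilizers are finite and all orbits are closed. Its orbit space $Q$ is a normal variety. The set $V^s$ is open and dense in every $Y_j$, and $T$ acts on the whole construction.

Let $M_0$ be the closure of $M$ in $V$, and let $M_{j+1}$ be its closure in $\hat Y_j$. The maps $M_{j+1}\to M_j$ are proper. We write $\xi\cdot y$ for the infinitesimal action of $\xi\in\mathfrak g$. A point $u$ is called *critical* for a function $\varphi$ if $d\varphi$ vanishes on $\mathfrak g\cdot u$.

**Definition 2.** A *potential* at $y\in M_j\cap Y_j$ is a real analytic function $\varphi$ on a neighborhood of $y$ in $Y_j$ such that

(i) $\varphi$ is annihilated by the vector fields of $\mathfrak k$;

(ii) its Levi form $\mathcal L=\partial\bar\partial\varphi$ is positive definite at $y$;

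(iii) a stable point of this neighborhood belongs to $M$ if and only if it is critical for $\varphi$.

By continuity, $y$ is then critical as well.

Fix such $y$ and $\varphi$. Let $L$ be the identity component of $K_y$ and $\mathfrak l$ its Lie algebra. Let $\mathfrak q$ be the orthogonal complement of $\mathfrak l$ in $\mathfrak k$, and put $\mathfrak h=\mathfrak l+i\mathfrak l$. Let $W$ be the $\mathcal L$-orthogonal complement of $\mathfrak g\cdot y$ in $T_yY_j$. By Cartan's linearization theorem for compact groups, we may identify a neighborhood of $y$ holomorphically with a neighborhood of $0$ in $T_yY_j$, in such a way that $L$, and hence $\mathfrak h$, acts linearly. Let $\Omega$ be a small ball in $W$.

**Lemma 3.1.** (a) *The Lie algebra of $G_y$ is $\mathfrak h$.*

(b) *The map $\Theta(a,p,s)=e^ae^ps$, defined near the origin of $\mathfrak q\times i\mathfrak q\times\Omega$, is a real analytic chart. In this chart the tangent space to the orbit is $\mathfrak q\times i\mathfrak q\times\mathfrak h\cdot s$.*

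(c) *There are an $L$-equivariant analytic map $\beta:\Omega\to i\mathfrak q$ and an $L$-invariant analytic function $\psi$ on $\Omega$ such that $\Theta(a,p,s)$ is critical for $\varphi$ if and only if*

$$p=\beta(s)\quad\text{and}\quad d\psi(\mathfrak h\cdot s)=0.\tag{4}$$

*Moreover $\beta(0)=0$, $d\beta(0)=0$, and the Levi form of $\psi$ at $0$ is the restriction of $\mathcal L$.*

**Proof.** For $\xi\in\mathfrak p$ put $m_\xi(u)=d\varphi(\xi\cdot u)$. By (i), $\partial\varphi(\xi\cdot u)$ is real, so $m_\xi=2\partial\varphi(\xi\cdot u)$. The field $\xi\cdot u$ is holomorphic and $dm_\xi=2\operatorname{Re}\bar\partial m_\xi$. Hence at $y$,

$$dm_\xi(w)=4\operatorname{Re}\mathcal L(\xi\cdot y,w).\tag{5}$$

The points of $Ky$ near $y$ are critical, so (5) gives $\operatorname{Re}\mathcal L(\mathfrak p\cdot y,\mathfrak k\cdot y)=0$. An element of $\mathfrak g$ therefore annihilates $y$ only if its components in $\mathfrak k$ and $\mathfrak p$ both do. This proves (a).

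By (a), the differential of $\Theta$ at the origin is invertible. For $g=e^ae^p$ near the identity, the image of $g^{-1}dg$ is a real complement of $\mathfrak h$ in $\mathfrak g$. Since the tangent space to the orbit at $gs$ is the image of $\mathfrak g\cdot s$ under $g$, assertion (b) follows.

The function $\varphi\circ\Theta$ does not depend on $a$. By (5), its Hessian in $p$ at the origin is $4\mathcal L(p\cdot y,p\cdot y)$, which is positive definite, and its mixed second derivatives in $p$ and $s$ vanish there. The implicit function theorem solves $\partial_p(\varphi\circ\Theta)=0$ in the form $p=\beta(s)$, with $\beta(s)=O(|s|^2)$. Uniqueness makes $\beta$ equivariant. Put

$$\psi(s)=\varphi(e^{\beta(s)}s)=\varphi(s)+O(|s|^3).$$

Then (4) follows from (b). □

The next proposition is the main step.

**Proposition 3.2.** *For $j=0,\dots,J$ we have $M_j\subset Y_j$. Every point of $M_j$ has a closed orbit in $Y_j$ and admits a potential.*

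**Proof.** A point $y\in M_0$ satisfies (2), so it lies in $Y_0$ and has a closed orbit there. Choose a semi-invariant $f$ of order $\ell$ with $f(y)\neq0$, and put

$$\varphi(u)=\|u\|^2-\ell^{-1}\ln|f(u)|^2 .$$

The difference $\varphi(gu)-F_u(g^*g)$ does not depend on $g$, and the Levi form of $\varphi$ is the inner product of $V$. Thus $\varphi$ is a potential.

Assume the result for $j$, and let $y'\in M_{j+1}$ lie over $y\in M_j$. If $y\notin Z_j$, then $y'\in Y_{j+1}$ by (K2), its orbit is still closed, and the same potential can be used. Suppose then that $y\in Z_j$, and apply Lemma 3.1 at $y$.

*Step 1: coordinates on the blow-up.* Write $W=W^0\oplus N$, where $W^0$ is the space of $L$-fixed vectors and $N$ is its orthogonal complement. Write $s=(z,\zeta)$ accordingly. By Lemma 3.1(b), the stabilizer of $s$ has dimension $\dim\mathfrak h-\dim\mathfrak h\cdot s$. Hence $Z_j$ has the equation $\zeta=0$ in the holomorphic chart $(\gamma,s)\mapsto e^\gamma s$, where $\gamma\in\mathfrak q+i\mathfrak q$.

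Over this chart, $\hat Y_j$ is the product of a ball with the blow-up $\hat\Omega$ of $\Omega$ along $W^0$. It follows that $\Theta$, with $s\in\hat\Omega$, is a chart around each point of the fibre $\mathbb P(N)$ over $y$. The description of the tangent spaces to the orbits remains valid, with the same proof.

*Step 2: division.* Expand $\psi$ into terms of bidegree $(k,l)$ in $(\zeta,\bar\zeta)$, with coefficients depending on $z$ and $\bar z$. Each term is $L$-invariant. A term with $l=0$ is holomorphic in $\zeta$ and annihilated by $\mathfrak l$, so it is annihilated by $\mathfrak h$. By conjugation the same holds when $k=0$. We may therefore replace $\psi$ in (4) by the sum $\psi_1$ of the terms with $k,l\geqslant1$. The function

$$\psi'(z,\theta,w):=\psi_1(z,\theta w)/|\theta|^2\qquad(\theta\in\mathbb C,\ w\in N)$$

is real analytic across $\theta=0$, and $\psi'(0,0,w)=\mathcal L(w,w)$.

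*Step 3: the point $y'$.* This point is a limit of points $\Theta(a,\beta(s),s)$ of $M$. We may write $s=(z,\theta w)$ with $\theta\neq0$, $(a,z,\theta)\to0$ and $w\to\bar w\neq0$, so that $y'=[\bar w]\in\mathbb P(N)$. By (4), the differential of $\psi'(z,\theta,\cdot)$ vanishes on $\mathfrak h\cdot w$. In the limit, $\bar w$ is critical for the norm $\mathcal L$ on its orbit under the identity component of $G_y$.

Hence $G_y\bar w$ is closed in $N$. Thus $[\bar w]$ is semistable, and its orbit is closed in the semistable locus of $\mathbb P(N)$. Since $Gy$ is closed in $Y_j$, property (K2) shows that $y'$ lies in $Y_{j+1}$ and has a closed orbit there.

*Step 4: the new potential.* Choose a homogeneous $G_y$-invariant polynomial $f$ on $N$, of positive degree, with $f(\bar w)=1$. Near $\bar w$, the hypersurface $\Sigma=\{f=1\}$ is transversal to the lines through the origin. Therefore $(z,\theta,w)$, with $w\in\Sigma$, are holomorphic coordinates on $\hat\Omega$ around $y'$. In these coordinates $\mathfrak h$ moves only $w$. In the chart $\Theta$, define

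$$\varphi':=\psi'(z,\theta,w)+C\rho,\qquad \rho:=|z|^2+|\theta|^2+\|p-\beta(z,\theta w)\|^2 .$$

For $k\in K$ near the identity, write $ke^a=e^{a'}h$ with $h\in L$. Then $k\Theta(a,p,s)=\Theta(a',hph^{-1},hs)$, and (i) follows.

A point is critical for $\varphi'$ exactly when $p=\beta(z,\theta w)$ and $d\psi'(\mathfrak h\cdot w)=0$. For $\theta\neq0$ this is (4), which gives (iii).

Finally, $\rho$ attains its minimum at $y'$, so its Levi form there is positive semidefinite. Identify $\Sigma$ with the complex submanifold on which $a,p,z,\theta$ vanish. Since $d\beta(0)=0$, the null space of the Hessian of $\rho$ is $\mathfrak q\cdot y'\oplus T_{y'}\Sigma$. The null space of the Levi form is the largest complex subspace of this space, namely $T_{y'}\Sigma$. On $\Sigma$ we have $\psi'=\mathcal L(w,w)$, whose Levi form is positive definite. Hence (ii) holds for large $C$. □

Put $\tilde M:=M_J$.

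**Theorem 3.3.** *Assume $V^s\neq\emptyset$. The solution map $X:V^s\to P$ extends uniquely to a real analytic map $X:\tilde Y\to P$, and the extension satisfies* (3). *The set $\tilde M=X^{-1}(I)$ is a real analytic submanifold which meets each $G$-orbit in one $K$-orbit. Every subset of $M$ on which the invariant polynomials are bounded is relatively compact in $\tilde M$.*

**Proof.** The last assertion follows from Lemma 2.2, Proposition 3.2 and the properness of $\tilde M\to M_0$.

Let $y\in\tilde Y$. Choose stable points converging to $y$, and move each of them into $M$ along its orbit. The invariants remain bounded, so a subsequence of the new points converges in $\tilde M$. Its limit has the same image in $Q$ as $y$. Hence $\tilde Y=G\tilde M$.

Now apply Lemma 3.1 at a point of $\tilde M$. There $\mathfrak h=0$, so (4) reduces to $p=\beta(s)$. For $u=\Theta(a,p,s)$ put

$$g(u):=e^{\beta(s)}e^{-p}e^{-a}.$$

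If $u$ is stable then $g(u)u\in M$, and so $X(u)=g(u)^*g(u)$. The right side is analytic on a whole neighborhood of the point. By (3) we obtain a local analytic extension around every point of $G\tilde M=\tilde Y$. Since $V^s$ is dense, these extensions agree on overlaps and satisfy (3).

By continuity $X=I$ on $\tilde M$. If $X(y)=X(gy)=I$, then (3) gives $g\in K$. Thus $\tilde M=X^{-1}(I)$, and it meets each orbit as claimed. Differentiating (3) gives

$$dX_y(\xi\cdot y)=-2\xi\qquad(y\in\tilde M,\ \xi\in\mathfrak p),\tag{6}$$

so $I$ is a regular value of $X$. □

The theorem applies to arbitrary holomorphic degenerations of the data.

**Corollary 3.4.** *Let $u(z)\in V$ be holomorphic near $0\in\mathbb C$ and stable for $z\ne0$. There are an integer $\ell\geqslant1$, a meromorphic germ $g(z)$ with values in $G$, and a germ $R(z)$ with values in $P$ that is real analytic at $0$, such that*

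$$X(u(z^\ell))=g(z)^*R(z)\,g(z).$$

**Proof.** Since $Q$ is projective over $\operatorname{Spec}\mathbb C[V]^G$, the image of $u(z)$ in $Q$ extends holomorphically to $z=0$. Take a slice $\Omega$ through a point of $\tilde M$ over the limit. The map of germs $\Omega\to Q$ is finite and surjective. After a substitution $z\mapsto z^\ell$, the arc therefore lifts to a holomorphic arc $s(z)$ in $\Omega$.

The arcs $s(z)$ and $u(z^\ell)$ are points of $\tilde Y$ over the algebraically closed field of convergent Puiseux series, and they have the same image in $Q$. After a further substitution, $s(z)=g(z)u(z^\ell)$ with $g$ meromorphic. Take $R=X\circ s$. □

## 4. Asymptotic analysis of the trajectories near zero

We assume (H) in Sections 4–6.

**Proposition 4.1.** *There are $x^*\in\mathfrak p$, numbers $\mu_1,\dots,\mu_\ell>0$, and a holomorphic map $\Psi$ from a neighborhood of $0\in\mathbb C^\ell$ to $\tilde Y$ such that, for large $t$,*

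$$v_{x^*}(t)=\Psi(e^{-\mu_1t},\dots,e^{-\mu_\ell t}).\tag{7}$$

*With $y^*:=\Psi(0)$, the matrix $X(y^*)$ commutes with $x^*$.*

**Proof.** Invariant polynomials take the same values on $v(t)$ and $v_x(t)$. Choosing $x$ feasible, we see that they are bounded for $t\geqslant0$. By Theorem 3.3, points $u(t)\in M\cap Gv(t)$ accumulate at some $y\in\tilde M$ as $t\to\infty$. Let $q(t)$ and $q_\infty$ be the images of $v(t)$ and $y$ in $Q$.

By Sumihiro's theorem [23], a normal variety with a torus action is covered by invariant affine open sets. Choose such a set containing $q_\infty$. It contains the whole curve $q(t)$, and its coordinate ring is generated by eigenfunctions of $T$. Along $q(t)$, each generator is a constant times a real exponential of $t$, and it converges along a subsequence. Hence $q(t)\to q_\infty$, and $q_\infty$ is fixed by $e^{\tau B}$ for all $\tau\in\mathbb C$.

For real $\tau$, the map $e^{i\tau B}$ preserves $M$, so $e^{i\tau B}y\in\tilde M\cap Gy=Ky$. There is thus $\xi\in\mathfrak p$ with

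$$\xi\cdot y=B\cdot y.\tag{8}$$

The group $\{e^{i\tau\xi}e^{-i\tau B}:\tau\in\mathbb R\}$ has compact closure, fixes $y$ and preserves $\mathfrak g\cdot y$. Linearize its action near $y$. In an invariant complement of $\mathfrak g\cdot y$, choose a closed ball $\Omega$ so small that $\Omega\cap Gy=\{y\}$. On $\Omega$, the flow $e^{t\xi/2}e^{-tB/2}$ has the form $e^{-t\Lambda}$ with $\Lambda$ Hermitian.

The image of $\partial\Omega$ in $Q$ is compact and misses $q_\infty$, so it misses $q(t)$ for all large $t$. Choose a large $t_0$ with $u(t_0)$ close to $y$. Then $s_0=g_0v(t_0)\in\Omega$ for some $g_0\in G$. The flow line through $s_0$ lies over $q(t)$, so it never reaches $\partial\Omega$. It therefore converges, and its limit lies in $\Omega\cap Gy=\{y\}$. With $g=e^{-t_0\xi/2}g_0$, we have shown that

$$e^{t\xi/2}g\,v(t)=e^{-(t-t_0)\Lambda}s_0\qquad(t\geqslant t_0),$$

where the right side is a finite sum of decaying exponentials.

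By the Iwasawa decomposition, $g=he^{\omega}k$, where $k\in K$, $h$ commutes with $\xi$, and $\omega$ lies in the sum of the negative eigenspaces of $\operatorname{ad}\xi$. Put $x^*=k^{-1}\xi k$. Then

$$v_{x^*}(t)=k^{-1}\exp\big(-e^{t\operatorname{ad}\xi/2}\omega\big)\,h^{-1}\big(e^{-(t-t_0)\Lambda}s_0\big),$$

which has the form (7). Finally $hky^*=y\in\tilde M$, so $X(y^*)=k^{-1}h^*hk$ commutes with $x^*$. □

Put $d^*:=\log X(y^*)$ and $\mu:=\min_j\mu_j$.

**Proposition 4.2.** *We have $x(r)=x^*+rd^*+O(re^{-\mu/r})$. For small $r$, $\lambda(r)$ is a convergent power series in the $e^{-\mu_j/r}$. Its constant term $\lambda^*$ solves* (D), *the point $x^*$ solves* (P), *and $c(x^*)+b'\lambda^*=0$.*

**Proof.** By (3), $X(v(t))=e^{tx^*/2}X(v_{x^*}(t))e^{tx^*/2}$. Since $d^*$ commutes with $x^*$, formulas (1) and (7) and Theorem 3.3 give

$$\|\log X(v(t))-tx^*-d^*\|\leqslant\operatorname{dist}\big(X(v_{x^*}(t)),X(y^*)\big)=O(e^{-\mu t}).$$

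This is the first claim. The functions $u\mapsto\langle u_i,X(u)u_i\rangle$ are $G$-invariant and extend analytically to $\tilde Y$. Composing them with (7) gives the expansion of $\lambda(r)$.

The point $x^*$ is feasible because $v_{x^*}(t)$ converges, and $\lambda^*$ is feasible by Proposition 2.1. Let $u\in V$ be the image of the point $y$ in the previous proof. Then $\lambda_i^*=\|u_i\|^2$, and (2) and (8) give

$$c(x^*)=c(\xi)=-\langle u,Bu\rangle=-b'\lambda^*.$$

Every feasible pair satisfies $c(x)+b'\lambda\geqslant c(x)+\sum\lambda_ia_i(x)\geqslant0$, so both points are optimal. □

**Remark.** If $b$ is integral, then $e^{2\pi i\xi}$ fixes $y$. The orders of the stabilizers in $\tilde Y$ have a common multiple $N_0$. The eigenvalues of $x^*$ then lie in $\mathbb Z/N_0$, and the $\mu_j$ can be taken in $\mathbb Z/(2N_0)$. So for integral $b$, the rate $\mu$ has a positive lower bound independent of $v$ and $b$.

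## 5. The centroid and the limiting direction

Let $D=\dim_{\mathbb C}G$. Given $x\in\mathfrak p$, choose an orthonormal eigenbasis of $B-A(x)$ in $V$, with eigenvalues $s_\alpha$. Choose also an orthonormal eigenbasis of $\operatorname{ad}x$ in $\mathfrak g$, with eigenvalues $\rho_\gamma$. Let $\Gamma$ be the matrix of $\xi\mapsto A(\xi)v$ in these bases. It has rank $D$. For $k=1,\dots,D$, put

$$\phi_k(x):=\min\Big\{\sum_{\alpha\in R}s_\alpha+\sum_{\gamma\in R'}\rho_\gamma:\ |R|=|R'|=k,\ \det\Gamma_{RR'}\neq0\Big\}.$$

For a linear program, $\phi_k(x)$ is the least total slack of $k$ linearly independent constraints.

Let $\sigma_1(u)\geqslant\dots\geqslant\sigma_D(u)$ be the singular values of $\xi\mapsto A(\xi)u$. At $u=v_x(t)$ this map has entries $\Gamma_{\alpha\gamma}e^{-t(s_\alpha+\rho_\gamma)/2}$. Taking $k\times k$ minors, we get

$$(\sigma_1\cdots\sigma_k)(v_x(t))\asymp e^{-t\phi_k(x)/2}\qquad(t\to\infty),\tag{9}$$

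where $\asymp$ means that the ratio stays between two positive constants. In particular, $\phi_k$ does not depend on the bases.

**Definition 3.** Let $S_0$ be the optimal set of (P), and let $S_k$ be the set of maximizers of $\phi_k$ on $S_{k-1}$. If $S_D$ is a single point, we call this point the *centroid* of (P).

**Lemma 5.1.** *Let $u_n$ and $u_n'\in Gu_n$ be stable vectors. Suppose that $u_n$ converges in $\tilde Y$ and $u'_n$ converges in $Y_0$. Then, along a subsequence, either $u_n'$ converges in $\tilde Y$, or there is $k$ such that*

$$\sigma_i(u_n')\asymp\sigma_i(u_n)\ \text{ for } i<k,\qquad \sigma_k(u_n')/\sigma_k(u_n)\to\infty.\tag{10}$$

**Proof.** Put a Hermitian metric on each $Y_j$, and let $\sigma_i^j(u)$ be the singular values of $\mathfrak g\to T_uY_j$. We prove the statement with $Y_j$ and $\sigma^j$ in place of $Y_0$ and $\sigma$, by descending induction on $j$. It is trivial for $j=J$.

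Translating a convergent sequence by a fixed element of $G$ changes its singular values by bounded factors. We may thus assume that the limit of $u_n$ lies in $\tilde M$. Let $y\in M_j$ and $y''$ be the limits of $u_n$ and $u_n'$ in $Y_j$, and let $d=\dim Gy$. These two points have the same image in the quotient, and $Gy$ is closed. If $y''\notin Gy$, then $\dim Gy''>d$, and (10) holds with $k=d+1$. Otherwise we may assume $y''=y$. If $y\notin Z_j$, then $Y_{j+1}\to Y_j$ is an isomorphism near $y$, and the induction hypothesis applies.

Suppose that $y\in Z_j$, and use the coordinates of Proposition 3.2. Up to linear isomorphisms which are bounded together with their inverses, the infinitesimal action is the direct sum of the identity of $\mathbb C^d$ and the map $\xi\mapsto\xi\cdot\zeta$ on $\mathfrak h$. Since $N$ has no nonzero fixed vector,

$$\sigma_i^j\asymp1\quad(i\leqslant d),\qquad\sigma^j_{d+1}\asymp|\zeta|.\tag{11}$$

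The coordinates $\zeta=\theta w$ of Step 4 exist around every semistable point of $\mathbb P(N)$. In them, the second summand for $Y_{j+1}$ is $\xi\mapsto\xi\cdot w$. Along a sequence converging in $Y_{j+1}$ to a point over $y$, we therefore have

$$\sigma_i^{j+1}\asymp1\quad(i\leqslant d),\qquad\sigma_i^j\asymp|\zeta|\,\sigma_i^{j+1}\quad(i>d).\tag{12}$$

Let $\zeta_n$ and $\zeta_n'$ be the normal coordinates of $u_n$ and $u_n'$. Apply (K1) at the limit of $u_n$ in $Y_{j+1}$. The resulting invariant function satisfies

$$|\zeta_n|^\ell\asymp|f(u_n)|=|f(u_n')|=O(|\zeta_n'|^\ell).$$

Along a subsequence, either $|\zeta_n'|/|\zeta_n|\to\infty$ or $|\zeta_n'|\asymp|\zeta_n|$. In the first case, (11) gives (10) with $k=d+1$. In the second case, a further subsequence of $u_n'$ converges in $\hat Y_j$ to a point where $f/\theta^\ell\neq0$. This point lies in $Y_{j+1}$ by (K1), and the induction hypothesis and (12) complete the proof. □

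**Proposition 5.2.** *The centroid exists and equals $x^*$.*

**Proof.** Let $x\in S_0$. Choose a semi-invariant $f$ that is nonzero at the limit of $v_{x^*}(t)$ in $Y_0$. Since $c(x)=c(x^*)$, we have $f(v_x(t))=f(v_{x^*}(t))$. Thus $v_x(t)$ also converges in $Y_0$, and Lemma 5.1 applies to $u_n=v_{x^*}(n)$ and $u'_n=v_x(n)$.

In the first case of the lemma, $X(u_n)$ and $X(u_n')$ both converge in $P$ along a subsequence. Then $e^{nx^*}$ and $e^{nx}$ stay at bounded distance from $X(v(n))$, and (1) gives $x=x^*$. In the second case, (9) gives $\phi_i(x)=\phi_i(x^*)$ for $i<k$ and $\phi_k(x)<\phi_k(x^*)$. So $x^*$ is the unique lexicographic maximizer of $(\phi_1,\dots,\phi_D)$ on $S_0$. □

**Remark.** The centroid need not maximize the sorted list of slacks. Let $\mathrm{SL}_2$ act by conjugation on three copies of its Lie algebra, with standard basis $H,E,F$. Take $c=0$, $b=(0,1,3)$ and $v=(H+2E,\,E,\,F-H-E)$. With $h=I+E$ we have $hv=(H,E,F)$, so $X(v(t))=h^*e^{-tH/2}h$ and $x^*=-H/2$. The eigenvalues of $B-A(x)$ occurring in the $v_i$ are $0,1,2,2,3,4$ at $x^*$. At the optimal point $-3H/4$, the corresponding list begins with $0,\frac32,\frac32$.

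We turn to $d^*$, and more generally to the value of $X$ at any $y\in\tilde Y$. Put $G_0=G$ and $N_0=V$, and let $w_0\in N_0$ be the image of $y$. Let $G_{i+1}$ be the identity component of the stabilizer of $w_i$ in $G_i$. If it is nontrivial, put

$$N_{i+1}:=N_i\big/\big(\mathfrak g_i\cdot w_i+N_i^{G_{i+1}}\big),$$

where the superscript denotes fixed vectors. As the next proof shows, $N_{i+1}$ is the normal space to the next centre $Z_j$ that contains an image of $y$. Thus $y$ determines a nonzero vector $w_{i+1}\in N_{i+1}$, up to a scalar.

Each $X\in P$ defines the norm $\langle\cdot,X\cdot\rangle^{1/2}$ on $V$, and hence a quotient norm $\|\cdot\|_X$ on every $N_i$. Consider the nested problems

$$(\mathrm Q_0)\quad\min_{X\in P}F_{w_0}(X),\qquad\qquad(\mathrm Q_i)\quad\min\{\|w_i\|_X: X\text{ solves }(\mathrm Q_{i-1})\}.$$

They extend the problems of the same name in [6, Section 5].

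**Proposition 5.3.** *The last of these problems has the unique solution $X(y)$.*

**Proof.** The construction is equivariant, so we may assume $y\in\tilde M$. We claim that the spaces $N$ in the proof of Proposition 3.2, with their Levi norms, are the spaces $N_i$ with the norms $\|\cdot\|_I$.

At the first centre this holds because $\mathcal L$ is the inner product of $V$. To pass to the next centre, use the notation of Step 4. The identity component of $G_{y'}$ fixes $\bar w$, since $f(\bar w)\neq0$. Let $N'$ be the orthogonal complement in $N$ of $\mathfrak h\cdot\bar w$ and of the vectors fixed by this group. By invariance, $N'$ lies in $T_{y'}\Sigma$ and is orthogonal, for the new Levi form, to all fixed tangent vectors. These include the directions $z$ and $\theta$.

The new Levi form equals $\mathcal L$ on $T_{y'}\Sigma$. Moreover $\partial_p\varphi'$ vanishes on $\Sigma$, so (5) shows that $T_{y'}\Sigma$ is orthogonal to $(\mathfrak q+i\mathfrak q)\cdot y'$. Hence $N'$ is the next normal space, with the norm inherited from $N$. This proves the claim.

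Now $w_0$ satisfies (2), so the solution set of $(\mathrm Q_0)$ is $\exp(\mathfrak p\cap\mathfrak g_1)$. For $\xi\in\mathfrak p\cap\mathfrak g_i$ we have $\|w_i\|_{e^\xi}=\|e^{\xi/2}w_i\|_I$. By Step 3 and the claim, $w_i$ is critical for this norm on its $G_i$-orbit. By induction, the solution set of $(\mathrm Q_i)$ is $\exp(\mathfrak p\cap\mathfrak g_{i+1})$. The last one is $\{I\}=\{X(y)\}$. □

The next theorem collects the results on the trajectories.

**Theorem 5.4.** *Suppose that $v$ is stable, its components are nonzero, and* (P) *is feasible. Then, as $r\downarrow0$,*

$$x(r)=x^*+rd^*+\eta(r),\qquad\lambda(r)=\lambda^*+\nu(r),$$

*where $\eta(r)$ and $\nu(r)$ are $O(e^{-\mu/r})$ for some $\mu>0$. The point $x^*$ is the centroid of* (P), *and $\lambda^*$ solves* (D). *The matrix $d^*$ commutes with $x^*$, and $e^{d^*}$ is the unique solution of the nested problems $(\mathrm Q_i)$ attached to $y^*=\lim v_{x^*}(t)\in\tilde Y$.*

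## 6. Higher order differentiability

We use Wilkie's theorem [25] that the real field with the exponential function is o-minimal. It implies that a definable function of one variable is piecewise monotone, and that the number of pieces is bounded uniformly in a definable family [7].

The map $X$ is semialgebraic. The logarithm of a positive definite matrix is definable through its spectral decomposition. Hence $x(r)$ and $\lambda(r)$ are definable.

**Proposition 6.1.** *Under* (H), *all derivatives of $\eta$ and $\nu$ decay exponentially as $r\downarrow0$. In particular, both trajectories are of class $C^\infty$ on $[0,\infty)$.*

**Proof.** The trajectories are analytic for $r>0$. Let $h$ be a definable differentiable function with $h(r)=O(e^{-\mu/r})$. Near $0$, its derivative has constant sign and is monotone. Therefore

$$|h'(r)|\leqslant\frac2r\max\big\{|h(r)-h(r/2)|,\ |h(3r/2)-h(r)|\big\}=O(e^{-\mu/2r}).$$

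Apply this repeatedly to the coordinates of $\eta$ and $\nu$. □

The same argument, combined with [6, Theorem 5.8], covers linear programs with arbitrary real coefficients under the hypotheses of that theorem.

## 7. Estimates that are uniform in the data

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. All such subspaces are conjugate under $K$. Let $\kappa$ be the largest norm of a vector $\xi\in\mathfrak a$ such that $|\omega(\xi)|\leqslant1$ for all $\omega$ in some basis of $\mathfrak a^*$ consisting of weights of $V$. For $n\times n$ operator scaling, these bases are the spanning trees of a complete bipartite graph, and $\kappa\leqslant(2n)^{3/2}$.

**Proposition 7.1.** *For every stable $v$, every $r>0$ and all $b,\bar b\in\mathbb R^m$,*

$$\|x(r;b)-x(r;\bar b)\|\leqslant\kappa\,\|b-\bar b\|_\infty .$$

*If* (H) *holds for both right-hand sides, the centroids satisfy the same inequality.*

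**Proof.** By (1) and (3), it suffices to show that the curve $X(e^{-\tau B/2}u)$ has speed at most $\kappa\|b\|_\infty$ at $\tau=0$, for every $u\in M$ and every $b$. Differentiating the optimality condition shows that its velocity $\xi$ minimizes $\|(A(\xi)-B)u\|^2$ over $\mathfrak p$.

After conjugating by $K$, we may assume $\xi\in\mathfrak a$. Then $\xi$ minimizes

$$\sum_{i,\omega}\|u_{i,\omega}\|^2\big(\omega(\xi)-b_i\big)^2$$

over $\mathfrak a$, where the $u_{i,\omega}$ are the weight components of $u_i$. This weighted least-squares problem has full rank, because the stabilizer of $u$ is finite. Its solution is therefore a convex combination of the solutions of its nonsingular square subsystems [3]. Each of these has norm at most $\kappa\|b\|_\infty$. □

Theorem 5.4 says that the trajectory is eventually straight, but the time at which this happens depends on the data. The last result bounds its total deviation from geodesic motion.

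**Theorem 7.2.** *There is a constant $C$, depending only on $G$, the $V_i$ with their inner products, and $\chi$, with the following property. If* (H) *holds and $\|v\|\leqslant1$, then the curve $X_t=X(v(t))$ satisfies*

$$\int_0^\infty\|\nabla_t\dot X_t\|\,dt\leqslant C\,\|b\|_\infty ,$$

*where $\nabla_t\dot X=\ddot X-\dot XX^{-1}\dot X$ is the covariant acceleration, measured in the Riemannian metric of $P$.*

**Proof.** Choose generators of $\mathbb C[V]^G$ that are eigenfunctions of $T$. Along $v(t)$, each is a constant times a real exponential, and it is bounded because (P) is feasible. Its modulus is therefore at most its modulus at $v$. By Theorem 3.3, the sets $M\cap Gv(t)$ lie in a compact subset of $\tilde M$ that is independent of $v$, $b$ and $t\geqslant0$.

For $y\in\tilde M$, put $\mathcal H_y=T_y\tilde M\cap iT_y\tilde M$. By (6), $T_y\tilde M=\mathfrak k\cdot y\oplus\mathcal H_y$. Fix a $K$-invariant Riemannian metric $|\cdot|$ on $\tilde M$ for which this sum is orthogonal.

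Solve $\dot g=\frac12gX_t^{-1}\dot X_t$ with $g(0)=X_0^{1/2}$. Then $g^*g=X_t$, and $\dot g=\frac12\xi g$ with $\xi(t)\in\mathfrak p$. A direct computation gives $\nabla_t\dot X_t=g^*\dot\xi g$, whose Riemannian norm is $\|\dot\xi\|$.

The curve $u(t)=g(t)v(t)$ lies in $M$ and satisfies $2\dot u=\xi\cdot u-B\cdot u$. By (6),

$$\xi=-\tfrac12\,dX_u(B\cdot u).$$

The right side is linear in $b$. By Theorem 3.3 it is analytic in $u$ on all of $\tilde M$. On our compact set we thus have $\|\dot\xi\|\leqslant C_1\|b\|_\infty|\dot u|$, and it remains to bound the length of $u$.

The vectors $i\xi\cdot u$ and $iB\cdot u$ are tangent to $\tilde M$, so $\dot u\in\mathcal H_u$. The curve $\bar u(t)=X_t^{1/2}v(t)$ has the form $k(t)u(t)$ with $k(t)\in K$. By the choice of the metric, $|\dot u|\leqslant|\dot{\bar u}|$.

Cover the compact set by finitely many relatively compact semialgebraic open subsets of affine charts of $\tilde Y$. In each of them, the real coordinates of $\bar u$ are bounded definable functions of $(t,v,b)$. Their numbers of intervals of monotonicity in $t$ are bounded independently of $v$ and $b$. Hence the length of $\bar u$ is uniformly bounded, and so is that of $u$. □
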